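# Easy to learn, costly to erase: an oracle lower bound on the energy cost of quantum learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang and Preskill showed that a learner which identifies an unknown quantum state can be run reversibly, and can then erase many copies at Landauer's limit. We show that, relative to a classical oracle, this fails once the learner may return any of several correct circuits. For every $k\ge2$, we construct orthogonal $n$-qubit states that are efficiently preparable, and efficiently and exactly learnable with an $O(n)$-bit output. Landauer's limit for any number of copies is $O(n)k_BT$. Yet once there are as many copies as the learner uses, erasing them with polynomially many queries costs $\Theta(n^k)k_BT$, even with the best heat bath and unlimited ancillas. Learning a short description has the same cost if the copies must be returned or reset. The construction also gives an oracle search problem that is solvable with $G$ gates, but on which every query-efficient machine that restores its workspace dissipates $\Omega(G)k_BT$. Thus no black-box version of Bennett's uncomputation covers all quantum algorithms with non-unique answers.

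---

Must a quantum learner pay for anything besides the memory that holds its answer? If a state can be learned quickly, can it always be erased both quickly and cheaply?

Zhao, Zhang and Preskill [1] study $N$ copies of an unknown member of a class $\{|\psi_x\rangle\}_{x=1}^m$. They run a learner coherently, copy out the index $x$, undo the learner, and unprepare the copies. Only the record of $x$ remains, and erasing it costs $(\log_2m)k_BT\ln2$, which is Landauer's limit [2]. They conclude that learning has no intrinsic energy cost, and that efficient learning gives efficient, energy-optimal erasure.

Their proof uses the fact that the learner almost always returns the same string. Their definition of learning is broader: any circuit that prepares the state is a correct answer. If the learner produces a superposition of correct circuits, copying the answer disturbs its workspace, and running it backwards no longer cleans up.

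For classical randomized algorithms, non-uniqueness is harmless. One fixes the coins, computes, copies and uncomputes [3]. We prove that quantum algorithms have no black-box substitute for this step. Relative to a classical oracle, we give a learner whose output has $O(\log m)$ bits, but for which resetting every qubit of its samples is optimal up to a constant factor among query-efficient protocols. The number of samples can be an arbitrarily large polynomial.

Our lower bounds use no cryptographic assumption, but they are oracle results. They leave the protocol of [1] intact for learners with a unique output. They show that no relativizing argument extends it to all efficient learners.

## I. General formulation

A *protocol* is a unitary on qubit registers and a finite-dimensional bath. The registers have zero Hamiltonian, and ancillas start in $|0\rangle$. The bath may have any size and any Hamiltonian. It starts in its Gibbs state at inverse temperature $\beta=1/(k_BT)$.

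The protocol makes $Q$ queries $|z,b\rangle\mapsto|z,b\oplus O(z)\rangle$ to a classical function $O$, with arbitrary unitaries in between. Queries may be controlled. These unitaries and the bath are chosen independently of $O$.

The *work* $W$ is the increase in bath energy between measurements at the start and at the end [4]. Its mean is the work cost used in [1]. We bound its distribution, and deduce a bound on the mean in Appendix D.

Throughout, $\lambda$ is a sufficiently large integer, $\Lambda=2^\lambda$, and $r$ is a power of two with $\lambda\le r\le\Lambda^{1/70}$. We set
$$
m=\Lambda,\qquad n=14\lambda+\log_2(4r)\le16\lambda,\qquad s=256r,\qquad c=2^{-15}.
$$
All oracle inputs and outputs have $O(\lambda)$ bits. A query counts as $O(\lambda)$ gates.

## II. Computational hardness

Our first result separates efficient learning from efficient erasure.

**Theorem 1 (Erasure).** There is a distribution over classical oracles, each defining $m$ orthogonal $n$-qubit states $|\psi_x\rangle$, with the following properties. Items (a)–(c) hold for all $x$, with probability at least $1-\Lambda^{-2}$ over the oracle.

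(a) Given $x$, the state $|\psi_x\rangle$ can be prepared with $O(n)$ gates.

(b) There is a learner using $s$ copies and $O(sn\log^2s)$ gates. With probability at least $1-e^{-r/2}$, it outputs an $O(n)$-bit description of an $O(n)$-gate oracle circuit that prepares $|\psi_x\rangle$ exactly.

(c) Any $N\ge s$ copies can be erased to error $2e^{-r/4}$ using $\mathrm{poly}(n,N)$ gates and $sn$ single-qubit Landauer erasures. The work cost is $sn\,k_BT\ln2$.

(d) Let $s\le N\le\Lambda^{1/60}$ and $Q\le\Lambda^{1/60}$. Every $Q$-query protocol run on $|\psi_x\rangle^{\otimes N}$ satisfies
$$
\Pr\big[\text{all registers end in }|0\rangle\ \text{ and }\ W\le c\,sn\,k_BT\ln2\big]\le\Lambda^{-1/5}.
$$
The probability includes the oracle and a uniformly random $x$.

Landauer's limit for this class is $\lambda k_BT\ln2$. Taking $r=\Theta(\lambda^{k-1})$ makes the efficient cost $\Theta(n^k)k_BT$. At $N=s$, this is a constant fraction of the cost of erasing maximally mixed qubits.

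The cost already arises in learning. To account for it, we must stop the learner from leaving entropy in the copies or in a padded output.

**Theorem 2 (Learning).** For the same class, consider a protocol with $N,Q\le\Lambda^{1/60}$ and an output register of at most $c\,sn$ qubits. Fix any encoding of output strings as oracle circuits with at most $Q$ queries. Averaged over the oracle and $x$, the probability that all of the following occur is at most $\Lambda^{-1/5}$:

- The output circuit prepares a state within trace distance $1/64$ of $|\psi_x\rangle$.
- A prescribed subset of the copies is found in $|\psi_x\rangle$, and all other copies and ancillas are found in $|0\rangle$.
- The work satisfies $W\le c\,sn\,k_BT\ln2$.

Conversely, for the oracles of Theorem 1(a)–(c), the learner can be run with its $s$ copies and its ancillas reset, at cost $sn\,k_BT\ln2$.

The effect does not need a quantum input or a large memory.

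**Theorem 3 (Search).** There is a distribution over classical oracles and a search problem whose answers have $O(\lambda)$ bits and can be checked with one query, such that:

(a) An algorithm with measurements and resets solves it with probability $1-2^{-\Omega(\lambda)}$, using $O(\lambda)$ qubits and $G=O(r\lambda)$ gates.

(b) Any protocol with at most $\Lambda^{1/25}$ queries has probability at most $\Lambda^{-1/5}$ of returning an answer, restoring its ancillas, and spending work at most $(r\lambda/8)k_BT\ln2$.

Both probabilities include the oracle.

Resetting every discarded qubit in (a) costs $O(G)k_BT$. So a constant amount of heat per gate of that algorithm is both sufficient and necessary.

## III. Discussion

These results locate the hypothesis that makes learning free. Suppose that, with high probability, an algorithm's answer is determined by its input and a classical random seed. A degenerate part of the bath can supply the seed, and the compute–copy–uncompute procedure then dissipates nothing. This covers the learners treated in [1] and all classical randomized algorithms with reversible oracle access.

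Our learner instead depends on measurement outcomes that no seed can replace. Its answer is short, but producing it requires many such outcomes, and their traces cannot be removed efficiently.

We do not know whether the same gap follows from a standard cryptographic assumption without an oracle. We also do not know whether a natural class of states exhibits it. We have not optimized the constants.

## IV. Methods

### A. One instance

Let $\kappa=\Lambda^2$ and $D=\Lambda^{12}$. An *instance* consists of the following random data.

**Lists and signs.** For each *block* $j\in[4r]$, draw a list $y_{j,1},\dots,y_{j,\kappa}$ of independent uniform strings in $\{0,1\}^{12\lambda}$. Put
$$
g_j(u)=\frac1\Lambda\sum_{a=1}^\kappa(-1)^{y_{j,a}\cdot u}.
$$
Given the lists, draw independent signs $f_j(u)=\pm1$ with mean $\frac12\mathrm{clip}(g_j(u))$, where clip truncates to $[-1,1]$. The state of the instance is
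$$
|\phi\rangle=\frac1{\sqrt{4rD}}\sum_{j,u}f_j(u)|j,u\rangle .
$$

**Tokens.** A *node* is a pair $v=(t,j)$ with *level* $t\in[2r]$ and block $j$. There is also a root $(0,0)$. The *parents* of $(t,j)$ are the nodes $(t-1,j')$ with $j'<j$.

The root has one public token. Every other node has $\Lambda$ tokens $(v,i,z_{v,i})$, $i\in[\Lambda]$, with independent uniform *passwords* $z_{v,i}\in[\Lambda^2]$. Tokens at level $2r$ are called *keys*.

**Pointers.** For each node $v$, each parent $v'$, each token index $i$ at $v'$, and each $a\in[\kappa]$, draw an independent uniform *pointer* $h(v',i;v,a)\in[\Lambda]$. It *leaves* token $(v',i)$ and *enters* $v$.

**Tables.** There are two tables, which return $\bot$ in all cases not described here.

- $V(k,j,y)$ applies when $k$ is token $i$ of a node $v'$, that node is a parent of a node $v$ in block $j$, and $y$ is in list $j$. It returns token $h(v',i;v,a)$ of $v$, where $a$ is the first index with $y_{j,a}=y$.
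- $F(k,j,u)$ returns $f_j(u)$ when $k$ is a key.

Thus a listed string moves a token up one level, and any key unlocks the preparation of $|\phi\rangle$. The search problem of Theorem 3 is to find a key, given $f$, $V$ and $F$.

### B. The class and its learner

Draw $m$ independent instances and distinct uniformly random *names* $\alpha_x\in\{0,1\}^{2\lambda}$. Set
$$
|\psi_x\rangle=|\alpha_x\rangle|\phi_x\rangle .
$$
The oracle contains a source table $(x,j,u)\mapsto(\alpha_x,f_{x,j}(u))$. It also contains the tables $V,F$ of each instance, addressed by its name. Unused names return $\bot$.

The learner measures the name and block of each copy in the computational basis. It measures the last register in the Hadamard basis, obtaining a sample $(j,y)$. It sorts the samples by block and feeds them to $V$, starting with the root token. Whenever $V$ returns a token, that token replaces the current one. The output is the name and the final token.

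### C. Outline of the lower bound

A process that dissipates little must end in a comparatively small subspace. We show that its final state is then almost independent of the upper levels of the instance.

Dependence on a high level forces dependence on pointers along a whole path of lower levels. To depend on a particular pointer, an amplitude must pass through a query containing a particular listed string. That string must be reached twice: forwards from the initial subspace, and backwards from the final one. Each direction costs an amplitude of about $1/\Lambda$. This outweighs the $\Lambda^2$ choices of string, and the losses multiply along the path.

Finally, a final state that is independent of the upper levels is too small to help an algorithm climb them. But the final state of a successful eraser does help, since one can run the eraser backwards and then learn.

## Appendix A: Related work

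**Complexity and erasure.** Ref. [1] proves hardness for pseudorandom states, which are also hard to learn. Munson et al. [5] give a general framework for erasure under complexity constraints. Basis states labelled by outputs of a pseudorandom generator are easy to learn and cost more than $\log m$ to erase efficiently. Their cost, however, is at most the length of the learner's output. Theorem 1 exceeds that length by an arbitrary polynomial.

**Garbage and dissipation.** The closest earlier result is Zhandry's [6]. Using unitary oracles built from Haar-random states, he shows that removing intermediate measurements requires space linear in the running time, or time exponential in the space. We borrow his idea of a chain whose steps leave useless by-products. A bound on peak space does not by itself bound heat, because a computation with a unique classical answer can return all its workspace. Theorem 3 bounds heat with unlimited workspace, and it uses a classical oracle.

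Index erasure [7] is an earlier obstruction to removing garbage, for tasks with quantum outputs. Meier and Yamasaki [8] bound the energy of classical query algorithms in a model where queries cannot be undone. In our model, every query is its own inverse.

**Non-unique answers.** Pseudo-deterministic quantum algorithms are studied in [9]. Work on certified randomness [10–12] shows, under various assumptions, that some quantum tasks force entropy in the output. Our dissipation is much larger than the entire output.

The signs $f_j$ follow the Forrelation construction and its randomized rounding [13]. Sparse sets with correlated Fourier data also appear in [14].

## Appendix B: Preliminaries

### 1. Thermodynamics

Let $B_\omega$ project onto bath energies at most $\omega$. The following lemma replaces the Gibbs state by flat states.

**Lemma 1.** Let $\omega$ be the initial bath energy plus an independent exponential variable of mean $1/\beta$. Given $\omega$, the bath starts maximally mixed on the range of $B_\omega$. For $w\ge0$, the event $W\le w$ implies that the final energy is at most $\omega+w$, and
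$$
\mathbb E\,\frac{\operatorname{rank}B_{\omega+w}}{\operatorname{rank}B_\omega}\le e^{\beta w}.
$$

*Proof.* Let $\epsilon_e$ be the bath energies and $\mathcal Z$ the partition function. The joint density of the initial level $e$ and $\omega$ is $\beta e^{-\beta\omega}\mathbf 1[\epsilon_e\le\omega]/\mathcal Z$. This gives the first two claims. The expectation is at most
$$
\frac\beta{\mathcal Z}\int_{\mathbb R}e^{-\beta\omega}\operatorname{rank}B_{\omega+w}\,d\omega=e^{\beta w}.\qquad\blacksquare
$$

### 2. Query algorithms

Fix a nonzero projector $P$. For random operators $X=XP$, define
$$
\|X\|^2=\frac{\mathbb E\operatorname{tr}X^\dagger X}{\operatorname{rank}P}.
$$
We write $\|\cdot\|_\infty$ for the operator norm. Averaging over any set of pointers and passwords is an orthogonal projector for $\|\cdot\|$, and these projectors commute. We use three standard facts.

**Efron–Stein inequality [15].** Commuting projectors satisfy $1-\prod_i\mathsf E_i\le\sum_i(1-\mathsf E_i)$. Consequently, if $\mathsf E_iX_i=X_i$ for each $i$, then
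$$
\Big\|\Big(1-\prod_i\mathsf E_i\Big)X\Big\|^2\le\sum_i\|X-X_i\|^2. \tag{1}
$$

**Hybrid argument [16].** Suppose $O,O'$ differ only on the queries selected by a projector $\Pi$. Let $U_{<p}$ be the part of $U$ before query $p$. Telescoping gives
$$
\|(U^O-U^{O'})Z\|\le2\sum_p\|\Pi U^O_{<p}Z\|. \tag{2}
$$

**Polynomial method [17].** Let $M$ be a product of fixed operators and at most $q$ oracle unitaries, with $\|M\|_\infty\le b$ for all oracle values. Suppose each oracle value depends on at most one of a family of independent variables. Suppose also that the law of each variable is affine in one parameter $\theta_\sigma\in[0,1]$.

Let $\Delta_\sigma$ take the difference between $\theta_\sigma=0$ and $\theta_\sigma=1/\Lambda$. For any set $I$ of parameters, and any values of the others,
$$
\Big\|\prod_{\sigma\in I}\Delta_\sigma\,\mathbb E_\theta M\Big\|_\infty\le b\,(2q^2/\Lambda)^{|I|}. \tag{3}
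$$
Indeed, each matrix element of $M$ is a combination of products of at most $q$ indicators. Its mean therefore has degree at most $q$ in $\theta$. By Markov's polynomial inequality, a real polynomial of degree $q$ bounded by $b$ on $[0,1]$ has derivative at most $2q^2b$ in absolute value there. Apply this to $\operatorname{Re}\langle\xi|\cdot|\xi'\rangle$ for unit vectors $\xi,\xi'$, one parameter at a time.

## Appendix C: Correctness of the protocols

Write $\hat f_j(y)=D^{-1}\sum_u(-1)^{y\cdot u}f_j(u)$. Call an instance *good* if, for every $j$, the distribution $\hat f_j(y)^2$ gives list $j$ probability at least $1/16$.

**Lemma 2.** An instance is good with probability at least $1-\Lambda^{-3}$. For a good instance, the learner finds a key with probability at least $1-e^{-r/2}$. This remains true on $s$ copies of any state within trace distance $1/64$ of $|\phi\rangle$.

*Proof.* Fix a block and drop its index. Except with probability $\kappa^4/(2D)$, no two or four entries with distinct indices sum to zero. In that case the entries are distinct, $\mathbb E_ug^2=1$, and $\mathbb E_ug^4\le3$.

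The inequality $\zeta\,\mathrm{clip}(\zeta)\ge\zeta^2-\frac4{27}\zeta^4$ shows that $\mathbb E_u[fg]$ has mean at least $5/18$ over the signs. By Hoeffding's inequality, it is at least $1/4$ except with probability $e^{-D/2592}$. When it is, Cauchy–Schwarz gives
$$
\frac14\le\mathbb E_u[fg]=\frac1\Lambda\sum_a\hat f(y_a)\le\Big(\sum_a\hat f(y_a)^2\Big)^{1/2}.
$$
A block thus fails with probability at most $\Lambda^{-4}$, and there are $4r\le\Lambda$ blocks.

The learner reaches a key if its samples contain listed strings from $2r$ different blocks. Until that happens, each sample supplies a new such block with probability at least $\frac12\cdot\frac1{16}-\frac1{64}=\frac1{64}$. The Chernoff bound gives $\Pr[\mathrm{Bin}(256r,1/64)<2r]\le e^{-r/2}$. ∎

**Theorem 1(a)–(c).** All $m$ instances are good with probability at least $1-\Lambda^{-2}$. Distinct names make the states orthogonal. Hadamard gates and phases from the source table give (a).

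For (b), use Lemma 2 and a sorting network with $O(s\log^2s)$ comparators. Given a name and a key, phases from $F$ prepare $|\psi_x\rangle$. Every key gives the same vector, including its global phase.

For (c), run the learner coherently on $s$ copies. Controlled on its output, unprepare the other $N-s$ copies. The component without a key has norm at most $e^{-r/4}$. Undoing the learner therefore leaves $|\psi_x\rangle^{\otimes s}|0\rangle$, up to error $2e^{-r/4}$. Now erase the remaining $sn$ qubits.

**Upper bound in Theorem 2.** After the Hadamard gates, the learner's output is a deterministic function of the computational basis string. Compute it reversibly into the output register, and then erase the $sn$ sample qubits.

**Theorem 3(a).** At step $t=1,\dots,2r$, sample from $\hat f_t^2$ until $V$ accepts. Keep only the current token and counters. Each trial uses $O(\lambda)$ gates and qubits. For a good instance, $64r$ trials suffice except with probability $e^{-r/2}$.

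## Appendix D: Computational hardness of erasure and learning

All three lower bounds follow from one statement about a single instance. Let $\Pi_{\rm key}$ project onto the states in which a designated register holds a key.

**Proposition 3.** Let $1\le q\le\Lambda^{1/25}$. Let $U$ make at most $q$ queries to $(f,V,F)$, and let $U'$ make at most $q$ queries to $(V,F)$. Let $P,P'$ be fixed projectors with $\operatorname{rank}P'\le\Gamma\operatorname{rank}P$, where $\Gamma\ge1$. Then
$$
\|\Pi_{\rm key}U'P'UP\|^2\le\Lambda^{-1/2}+\Gamma\Lambda^{-r/3}.
$$

For a set $\mathcal V$ of nodes, let $\mathsf E_{\mathcal V}$ average over the pointers entering $\mathcal V$. Let $\mathsf E^{\rm out}_{\mathcal V}$ average over the passwords of its tokens and the pointers leaving them.

### 1. Dependence propagates towards the root

**Lemma 4.** Let $X=YUZ$, where $U$ makes at most $q$ queries to $(f,V,F)$. Suppose $Y$ and $Z=ZP$ are contractions that do not depend on the passwords of levels $\ge t_0\ge1$, or on pointers entering those levels. If $\mathcal V$ lies in a single level $t\ge t_0$, then
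$$
\|(1-\mathsf E^{\rm out}_{\mathcal V})\mathsf E_{\mathcal V}X\|^2\le64rq^4/\Lambda .
$$

*Proof.* Fix $v\in\mathcal V$ and a token index $i$. We modify $\mathsf E_{\mathcal V}X$ in two steps.

First, make the pointers entering $v$ uniform on $[\Lambda]\setminus\{i\}$. This changes the probability of the value $i$ from $1/\Lambda$ to $0$. By (3), the average moves by at most $2q^2/\Lambda$.

Second, make $V$ and $F$ reject token $(v,i)$. The resulting oracle does not depend on $z_{v,i}$. It differs from the previous one only on queries containing this password, which is uniform on $\Lambda^2$ values. By (2) and convexity, the average moves by at most $2q/\Lambda$.

The final operator depends neither on $z_{v,i}$ nor on the pointers leaving that token. It is within $4q^2/\Lambda$ of $\mathsf E_{\mathcal V}X$. Apply (1) to the at most $4r\Lambda$ tokens of $\mathcal V$. ∎

### 2. Dependence on a whole path is small

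A *path* is a sequence of non-root nodes, each a parent of the next. Its nodes lie in distinct blocks.

**Lemma 5.** Fix a path of $r$ nodes. Suppose that either

(a) $X=P'UP$, as in Proposition 3; or

(b) $X=UZ$, where $U$ makes at most $q$ queries to $V$ alone, and $Z=P'ZP$ is a contraction that does not depend on the pointers entering the path.

Then
$$
\Big\|\prod_{v\in\rm path}(1-\mathsf E_v)X\Big\|^2\le\Gamma\,(2^{12}q^{10}/\Lambda)^r .
$$

*Proof.* Index the path's nodes as $v_j$ by their blocks. Let $\mathsf E_{j,a}$ average over the pointers $h(\cdot,\cdot;v_j,a)$. Since $1-\mathsf E_{v_j}\le\sum_a(1-\mathsf E_{j,a})$, and all these projectors commute,
$$
\Big\|\prod_j(1-\mathsf E_{v_j})X\Big\|^2\le\sum_{(a_j)}\Big\|\prod_j(1-\mathsf E_{j,a_j})X\Big\|^2. \tag{4}
$$
There are $\Lambda^{2r}$ terms. Fix one, and write $y_j=y_{j,a_j}$.

*Step 1: isolate the queries containing $y_j$.* Let $O_0$ be the oracle unitary in which $V$ ignores entry $a_j$ of each selected list. The signs $f$ are unchanged. Write the true oracle unitary as
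$$
O=O_0+\sum_jG_j,
$$
where $G_j$ restores entry $a_j$. These operators have three properties:

- $\|G_j\|_\infty\le2$ and $G_j=\Pi_jG_j\Pi_j$, where $\Pi_j$ selects queries of the form $V(\cdot,j,y_j)$.
- Adding any subset of the $G_j$ to $O_0$ gives an oracle unitary.
- Only $G_j$ depends on the pointers averaged by $\mathsf E_{j,a_j}$.

Expand every query of $U$. A term that omits some $G_j$ is annihilated by $1-\mathsf E_{j,a_j}$, so we discard it. We then drop the projectors, which cannot decrease the norm.

Group the remaining terms by the first and last position of each $G_j$. There are at most $q^{2r}$ groups, and each sums to a single product $M$. At the marked positions, $M$ has the factors $G_j$. At any other query position, it has $O_0$ plus those $G_j$ whose first and last positions enclose it. Hence at most $2r$ factors of $M$ are nonunitary, and $\|M\|_\infty\le4^r$.

*Step 2: the cost of guessing.* Suppose that, for $d$ of the blocks $j$, the factors preceding the first $G_j$ are jointly independent of $y_j$. Apply $M$ to a fixed unit vector $\xi$. The vector $\xi'$ reaching such a first $G_j$ satisfies
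$$
\mathbb E|G_j\xi'|^2\le4\,\mathbb E|\Pi_j\xi'|^2\le(4/D)\,\mathbb E|\xi'|^2 .
$$
Every other marked factor multiplies the squared length by at most $4$. Therefore
$$
\mathbb E|M\xi|^2\le16^rD^{-d}. \tag{5}
$$
The same bound holds for $M^\dagger$ if the hypothesis holds for the factors following the last $G_j$.

In case (b), the signs are never queried, so (5) holds with $d=r$. The Hilbert–Schmidt norm of $MZ$ is at most that of $MP'$. Summing (5) over a basis of the range of $P'$ gives $\|MZ\|^2\le\Gamma16^rD^{-r}$. The groups contribute a factor $q^{4r}$, and (4) contributes $\Lambda^{2r}$. This proves (b).

*Step 3: remove $y_j$ from the signs.* In case (a), the function $f_j$ carries information about $y_j$. Let $p_u$ be the law of $f_j(u)$ given the list. Let $p_u^-$ be the law obtained by omitting entry $a_j$ from the sum defining $g_j$. The probabilities in these laws are at least $1/4$ and differ by at most $1/(4\Lambda)$.

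Given the instance, flip each sign $f_j(u)$ independently with probability
$$
\rho_u=\max\Big\{0,\ 1-\frac{p_u^-(f_j(u))}{p_u(f_j(u))}\Big\}\le\frac1\Lambda .
$$
Given the lists alone, the flipped function has law $\prod_up_u^-$. This law does not involve $y_j$.

Give each selected block two *slots*. Its early slot consists of all uses of $f_j$, through $f$ or $F$, before the first $G_j$. Its late slot consists of the uses after the last $G_j$.

For a slot $\sigma$, let $\mathsf R_\sigma$ substitute a flipped function throughout that slot and average over the flips. Different slots use independent flips. Summing over subsets $I$ of the $2r$ slots, we have
$$
M=\sum_IM_I,\qquad M_I=\prod_{\sigma\in I}(1-\mathsf R_\sigma)\prod_{\sigma\notin I}\mathsf R_\sigma\,M .
$$

*Step 4: bound each $M_I$.* First suppose $|I|\ge3r/2$. Fix the instance, and use flip probabilities $\theta_\sigma\Lambda\rho_u$ in slot $\sigma$. These are valid for all $\theta_\sigma\in[0,1]$. The values $\theta_\sigma=0$ and $\theta_\sigma=1/\Lambda$ give the identity and $\mathsf R_\sigma$. By (3),
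$$
\|P'M_IP\|^2\le16^r(2q^2/\Lambda)^{3r}=(128q^6/\Lambda^3)^r .
$$

Now suppose $|I|<3r/2$. Then more than $r/4$ early slots, or more than $r/4$ late slots, lie outside $I$. Expand $M_I$ into at most $4^r$ signed averages of products. In each product, every slot outside $I$ uses a flipped function.

If the early slot of $j$ is flipped, the factors before the first $G_j$ are jointly independent of $y_j$. The corresponding statement holds for late slots. In the early case, apply (5) to a basis of the range of $P$. In the late case, apply its adjoint version to a basis of the range of $P'$. In either case, convexity gives
$$
\|P'M_IP\|^2\le16^r\cdot\Gamma16^rD^{-r/4}=\Gamma(256/\Lambda^3)^r .
$$

There are $4^r$ sets $I$, so $\|P'MP\|^2\le\Gamma(2^{12}q^6/\Lambda^3)^r$. Multiplying by $q^{4r}$ for the groups and by $\Lambda^{2r}$ for (4) proves (a). ∎

### 3. Proof of Proposition 3

Let $\mathsf E_{\ge t}$ average over the passwords of levels $\ge t$ and the pointers entering those levels. Write $L_t$ for the nodes of level $t$, and $\mathrm{par}(v)$ for the parents of $v$. For $t_1=t_0+r-1$, we claim
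$$
\begin{aligned}
1-\mathsf E_{\ge t_1}\le{}&\sum_{t\ge t_1}(1-\mathsf E^{\rm out}_{L_t})\mathsf E_{L_t}
+\sum_{v:\ \mathrm{level}>t_0}(1-\mathsf E^{\rm out}_{\mathrm{par}(v)})\mathsf E_{\mathrm{par}(v)}\\
&+\sum_{\text{paths from }t_0\text{ to }t_1}\ \prod_{v\in\rm path}(1-\mathsf E_v).
\end{aligned}\tag{6}
$$

It suffices to check this on a joint eigenspace of the single-variable averaging projectors where the left side equals $1$. Call $v$ *active* if $\mathsf E_v=0$ there.

If no node of level $\ge t_1$ is active, the eigenspace depends on a password at such a level. The first sum is then at least $1$. Otherwise, start from an active node of level $\ge t_1$ and repeatedly move to an active parent. If this stops above level $t_0$, the second sum is at least $1$. If it reaches level $t_0$, the third is. This proves (6).

The first two sums have at most $16r^2$ terms in total. The third has at most $\binom{4r}{r}\le16^r$. Whenever $X$ satisfies the hypotheses of Lemmas 4 and 5, we obtain
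$$
\|X-\mathsf E_{\ge t_1}X\|^2\le\frac{16(4r)^3q^4}\Lambda+\Gamma\Big(\frac{2^{16}q^{10}}\Lambda\Big)^r
\le\varepsilon:=16\Lambda^{-18/25}+\Gamma\Lambda^{-r/2}. \tag{7}
$$

We use (7) twice. First take $A=P'UP$ and $(t_0,t_1)=(1,r)$. The operator $Z=\mathsf E_{\ge r}A$ satisfies $\|A-Z\|\le\sqrt\varepsilon$. It is a contraction with $Z=P'ZP$. It does not depend on the passwords or incoming pointers of levels $\ge r$.

Next let $U''$ be any algorithm with at most $q$ queries to $V$ alone. Apply (7) to $U''Z$ with $(t_0,t_1)=(r+1,2r)$, using Lemma 5(b). Then $U''Z$ is within $\sqrt\varepsilon$ of a contraction that does not depend on the keys' passwords. Any fixed string is a key with probability at most $\Lambda^{-2}$, so
$$
\|\Pi_{\rm key}U''Z\|\le\sqrt\varepsilon+1/\Lambda\le2\sqrt\varepsilon. \tag{8}
$$

Finally, replace $F$ in $U'$ by the table that always returns $\bot$. This changes only queries containing a key. Apply (2), and use (8) on the query register of each prefix and on the final output. We get
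$$
\|\Pi_{\rm key}U'A\|\le\sqrt\varepsilon+(2q+1)\,2\sqrt\varepsilon\le7q\sqrt\varepsilon .
$$
For large $\lambda$, we have $49q^2\varepsilon\le\Lambda^{-1/2}+\Gamma\Lambda^{-r/3}$. ∎

### 4. From subspaces to work

Let $w=(r\lambda/8)k_BT\ln2$. This is at least the threshold in each theorem, because $c\,sn\le r\lambda/8$.

Let $\Pi_0$ require all register qubits to be zero, apart from an output register of at most $r\lambda/8$ qubits. Condition on the cutoff $\omega$ of Lemma 1, and set
$$
P=|0\rangle\langle0|\otimes B_\omega,\qquad P'=\Pi_0\otimes B_{\omega+w}.
$$
Fresh ancillas for $U'$ are included in both projectors, in the zero state. By Lemma 1, the rank ratio satisfies $\mathbb E_\omega\Gamma\le\Lambda^{r/4}$. Proposition 3 gives
$$
\mathbb E_\omega\|\Pi_{\rm key}U'P'UP\|^2\le2\Lambda^{-1/2}. \tag{9}
$$

**Proof of Theorem 3(b).** A key has at most $4\lambda\le r\lambda/8$ bits. Take $U$ to be the protocol and $U'=1$. By Lemma 1, the left side of (9) bounds the stated probability. ∎

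**Reduction to one instance.** For Theorems 1 and 2, draw $m+1$ instances with distinct random names, numbered $0,\dots,m$, and a uniform $x\in[m]$. The input copies come from instance $0$.

The *real* oracle uses instance $0$ and its name in place of instance $x$. This gives exactly the distribution in the theorems. The *ideal* oracle keeps instances $1,\dots,m$ in the source table and has name-addressed tables for all $m+1$ instances.

The two oracles differ only on source queries at $x$ and on queries addressed to $\alpha_x$. These sets are disjoint for different $x$. Also, $x$ is independent of the ideal oracle and of the input. By (2), switching oracles changes the probability of any outcome of a $q$-query experiment by at most $2q/\sqrt\Lambda$.

In the ideal experiment, condition on all names and on instances $1,\dots,m$. Each query then reduces to one controlled query to the tables $(V,F)$ of instance $0$. Let $J$ be the unitary that prepares the $N$ input copies using queries to $f$. Every experiment below uses $O(\Lambda^{1/30})$ queries, which is at most $\Lambda^{1/25}$ for large $\lambda$.

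**Proof of Theorem 2.** Let $U$ apply $J$, run the protocol, and unprepare the returned copies using $f$. Let $U'$ run the described circuit $s$ times, controlled on the output register, and apply the learner to the results.

With the real oracle and a good instance, Lemma 2 shows that a correct description yields a key with probability at least $1/2$. Switch to the ideal oracle in this extended experiment, and apply Lemma 1 and (9). The probability in the theorem is at most
$$
2\big(2\Lambda^{-1/2}+2\Lambda^{1/25-1/2}\big)+\Lambda^{-3}\le\Lambda^{-1/5}.\qquad\blacksquare
$$

**Proof of Theorem 1(d).** Switch to the ideal oracle. Let $\mathcal E$ be the erasure unitary, and take $\Pi_0=|0\rangle\langle0|$. Given $\omega$ and the instance, the probability of erasure with $W\le w$ is at most
$$
p=\frac{\operatorname{tr}\big[(JP)^\dagger\,\mathcal E^\dagger P'\mathcal EJP\big]}{\operatorname{rank}P}.
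$$

Let $\mathcal L$ be the learner in unitary form, acting on $s\le N$ copies. Put $\Pi=\mathcal L^\dagger\Pi_{\rm key}\mathcal L$. For a good instance, $\|(1-\Pi)JP\|_\infty\le e^{-r/4}$. Insert $\Pi+(1-\Pi)$ after $(JP)^\dagger$ and apply Cauchy–Schwarz. Averaging over the instance gives
$$
\mathbb E\,p\le\|\Pi_{\rm key}\mathcal L\mathcal E^\dagger P'\mathcal EJP\|+e^{-r/4}+\Lambda^{-3}.
$$

Now apply (9) with $U=\mathcal EJ$ and $U'=\mathcal L\mathcal E^\dagger$. The second of these queries only $(V,F)$, as required. Including the oracle switch, the probability in the theorem is at most
$$
\sqrt2\,\Lambda^{-1/4}+e^{-r/4}+\Lambda^{-3}+2\Lambda^{1/25-1/2}\le\Lambda^{-1/5}.\qquad\blacksquare
$$

**Remark 1 (Mean work).** Suppose a protocol $U$ has $K$ register qubits, register input $\rho$, and bath state $\gamma$. Then
$$
\mathbb E\,e^{-\beta W}=\operatorname{tr}[(1\otimes\gamma)U(\rho\otimes1)U^\dagger]\le2^K .
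$$
Hence $\Pr[\beta W\le-K\ln2-\zeta]\le e^{-\zeta}$. If $\Pr[W\le w]\le\delta$, integrating this tail gives
$$
\mathbb E\,W\ge(1-\delta)w-(\delta K\ln2+1)k_BT .
$$
Suppose $K=\mathrm{poly}(\lambda)$ and the average failure probability is at most $1/K$. Our theorems allow $\delta=1/K+\Lambda^{-1/5}$. The mean work is then $\Omega(r\lambda)k_BT=\Omega(sn)k_BT$.

**Remark 2 (A single oracle).** Fix $r=r(\lambda)$ and draw an oracle independently for each $\lambda$. Fix also a countable collection of protocol families, such as all uniform ones. Markov's inequality and the Borel–Cantelli lemma give one oracle with the following two properties. The upper bounds hold for all large $\lambda$. Each family obeys the lower bounds for all large $\lambda$, with $\Lambda^{-1/10}$ in place of $\Lambda^{-1/5}$.
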